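\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lr}{\mathcal{L}_r}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\Dr}{\mathcal{D}_r}
\newcommand{\Df}{\mathcal{D}_f}
\newcommand{\kl}{\kappa_\ell}
\newcommand{\kdp}{\kappa_{\varepsilon,\delta}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Random-Walk Proof for Variance-Reduced $(\varepsilon,\delta)$-Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-Reduced Unlearning (VRU), due to Van Waerebeke, Lorenzi, Scaman, El Mhamdi and Neglia, removes a small fraction $r_f$ of the training data and reaches excess risk $e$ in $\tilde{\mathcal O}(r_f^2/e)$ steps. The known proof combines two convergence theorems for stochastic gradient descent, one of them based on Freedman's inequality, with an extension of the Gaussian mechanism to random sensitivities. We give a short proof that needs none of these results. Multiplied by the iteration count, the error of VRU is a walk with bounded steps and no outward drift. The second moment of this walk gives the convergence rate, and one exponential moment gives the unlearning guarantee. The proof covers the original algorithm and recovers the dependence on every parameter. It also shows that, for $\varepsilon\le1$, the noise variance can be divided by more than $120$ and the logarithmic factor hidden in the rate can be removed.
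\end{abstract}

\section{Introduction}

A machine unlearning procedure receives a trained model and a request to delete part of the training data, the \emph{forget set}. Its output should be accurate on the rest of the data, the \emph{retain set}, and should be cheap to compute. In $(\varepsilon,\delta)$-unlearning \citep{ginart}, it must also be hard to distinguish from a model that has never seen the forget set.

\citet{vru} showed that forget set gradients speed up this task. Their algorithm, VRU, runs projected stochastic gradient descent (SGD) with a variance-reduced estimator and adds Gaussian noise to the last iterate. Their main result (Theorem~4.1 there) bounds its convergence time, and the proof establishes the unlearning guarantee along the way.

Most of the work in that proof is imported. The sensitivity bound is Proposition~1 of \citet{rakhlin}, which controls the whole SGD trajectory through a martingale whose variance depends on the errors being bounded. A further lemma accounts for the runs on which this bound fails, the Gaussian mechanism handles the other runs, and a second theorem of \citet{rakhlin} bounds the risk.

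\textbf{Contributions.} We replace this chain by a change of variable. Let $y_t$ be $t$ times the error after $t$ steps, in suitable units. Then
\begin{equation}\label{eq:walk}
\norm{y_{t+1}}\le\norm{y_t+u_t},\qquad \norm{u_t}\le1,\qquad \E_t\langle y_t,u_t\rangle\le0,
\end{equation}
where $u_t$ is an explicit vector and $\E_t$ is the expectation given the past. Starting from \eqref{eq:walk}, we:
\begin{itemize}
\item Prove the convergence theorem for VRU by expanding a square, with no concentration inequality.
\item Prove the unlearning guarantee from a single exponential moment of $y_T$, without separating good runs from bad ones.
\item Deduce a smaller noise level that is valid for every $\varepsilon>0$.
\end{itemize}
The proofs use no result from the unlearning, SGD or privacy literature. The citations below give credit only.

\section{Related Works}

\textit{VRU and its basic estimates are due to \citet{vru}.} Their estimator adapts SVRG \citep{svrg}, and the scheme of optimizing and then adding noise follows \citet{neel}. We reuse three of their observations, each of which takes a line to reprove: the estimator is unbiased, it is small near the trained model, and the retain optimum is near that model. They take the last from \citet{when}. Later work studies the best achievable utility \citep{regehr} and second-order methods \citep{doikov}. We know of no other proof of the theorem on VRU.

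\textit{Exponential moments are an established tool for SGD.} The closest argument to ours is that of \citet{harvey}, who removed the $\log\log T$ factor of \citet{rakhlin}. They bound the moment generating function of any nonnegative process with $X_{t+1}\le\alpha_tX_t+\beta_t\hat w_t\sqrt{X_t}+\gamma_t$, where $0\le\alpha_t<1$ and $\hat w_t$ is bounded and centered. Our exponential estimate is of this kind, with a time-dependent weight in the exponent as in \citet{liu} and \citet{chen}. Recent short analyses concern other iterations than VRU: \citet{chen} and \citet{chandak} use shifted step sizes without projection, and \citet{zhu} batch the updates.

\textit{Walks with no outward drift are classical.} The last condition in \eqref{eq:walk}, and the second-moment argument that goes with it, come from the approachability theorem of \citet{blackwell}. Multiplying by $t$ to unroll the step size $1/(\mu t)$ is familiar from Pegasos \citep{pegasos}. Our exponential potential is the normal mixture of \citet{robbins} without its normalizing factor, and we estimate it by the chord argument of \citet{hoeffding}.

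\textit{Moments of the likelihood ratio yield privacy guarantees.} This idea underlies the moments accountant \citep{abadi} and R\'enyi differential privacy \citep{mironov}, and our Lemma~\ref{lem:gauss} is their standard Gaussian computation. \citet{triastcyn} average such moments over random data. We average over the randomness of the optimizer. Our contribution is to reduce VRU to \eqref{eq:walk}, where each of these known ideas takes a few lines.

\section{Problem Statement}

We work in the setting of \citet{vru}. Let $\ell(\theta,\xi)$ be the loss of a model $\theta\in\R^d$ on a sample $\xi$. The retain and forget distributions $\Dr$ and $\Df$ define the risks
\[
\Lr(\theta)=\E_{\xi\sim\Dr}\,\ell(\theta,\xi),\qquad \Lf(\theta)=\E_{\xi\sim\Df}\,\ell(\theta,\xi),
\]
which as usual are finite and can be differentiated under the expectation. Given a forget fraction $r_f\in(0,1)$, the trained model $\theta^*$ minimizes $(1-r_f)\Lr+r_f\Lf$. The target $\theta_r^*$ minimizes $\Lr$.

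\begin{assumption}[Loss regularity]\label{ass}
Each $\ell(\cdot,\xi)$ is $\mu$-strongly convex with a $\beta$-Lipschitz gradient, and $\norm{\nabla\ell(\theta^*,\xi)}\le L$ for $\Df$-almost every $\xi$.
\end{assumption}

The original theorem assumes $L$-Lipschitz losses, which implies the last condition. Appendix~\ref{app:scope} covers losses defined only on a bounded domain.

\paragraph{Notation.} For $\varepsilon>0$ and $\delta\in(0,1)$, set
\[
\rho=\frac{r_f}{1-r_f},\qquad \kl=\frac\beta\mu\ge1,\qquad R=\frac{\rho L}{\mu},\qquad e_0=\frac{L^2}{\mu},\qquad \kdp=\frac{\sqrt{2\log(2.5/\delta)}}{\varepsilon}.
\]
The scale $e_0$ is implicit in \citet{vru}; this is the value used in their proof, up to a numerical factor. Let $C$ be the closed ball with center $\theta^*$ and radius $R$.

\paragraph{The algorithm.} VRU starts from $\theta_0=\theta^*$, and its $k$-th update has step size $1/(\mu k)$. For $t=0,\dots,T-1$, it draws fresh samples $\xi_t^r\sim\Dr$ and $\xi_t^f\sim\Df$ and computes
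\begin{align}
g_t&=\nabla\ell(\theta_t,\xi^r_t)-\nabla\ell(\theta^*,\xi^r_t)-\rho\,\nabla\ell(\theta^*,\xi^f_t),\label{eq:g}\\
\theta_{t+1}&=\operatorname{proj}_C\Bigl(\theta_t-\frac{g_t}{\mu(t+1)}\Bigr).\notag
\end{align}
It returns $\tilde\theta_T=\theta_T+\sigma_TZ$, where $Z\sim\mathcal N(0,I_d)$ is independent of the samples and
\begin{equation}\label{eq:sigma}
\sigma_T^2=\frac{2h(T,\delta)\,\kdp^2(1+\kl)^2R^2}{T},\qquad h(T,\delta)=1+624\bigl(\log\log T+\log(2/\delta)\bigr).
\end{equation}
This is the original noise level, written $\sigma_T=\rho\nu_T\kdp$ there. Whenever we use it we take $T\ge3$, so that $\log\log T>0$.

\begin{definition}[$(\varepsilon,\delta)$-unlearning]\label{def}
A procedure with output $U$ satisfies $(\varepsilon,\delta)$-unlearning if there is a procedure $\mathcal A$ with no access to $\Df$ such that, for all $\Dr,\Df$ and all measurable $S\subseteq\R^d$,
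\begin{align*}
\mathbb P[U\in S]&\le\exp(\varepsilon)\,\mathbb P[\mathcal A(\Dr)\in S]+\delta,\\
\mathbb P[\mathcal A(\Dr)\in S]&\le\exp(\varepsilon)\,\mathbb P[U\in S]+\delta.
\end{align*}
\end{definition}
As in the original analysis, $T,r_f,\mu,\beta,L$ are fixed parameters that $\mathcal A$ may use.

\paragraph{Convergence times.} For $e>0$, the time $T_e(\ell,\mathrm{VRU})$ is the least $T$ with $\E[\Lr(\tilde\theta_T)-\Lr(\theta_r^*)]\le e$. It is an integer, so asymptotic bounds on it are understood up to an additive constant.

\section{Main Results}

Section~\ref{sec:walk} describes the change of variable. Sections~\ref{sec:speed} and~\ref{sec:cert} state the rate and the unlearning guarantee, and Section~\ref{sec:disc} compares the argument with earlier ones. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Introducing the Rescaled Error}\label{sec:walk}

Let $M=2(1+\kl)R$, and define
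\begin{equation}\label{eq:def}
x_t=\theta_t-\theta_r^*,\qquad y_t=\frac{t\,x_t}{M},\qquad u_t=\frac{x_t-g_t/\mu}{M}.
\end{equation}
These definitions come from the identity
\begin{equation}\label{eq:id}
(t+1)\Bigl(x_t-\frac{g_t}{\mu(t+1)}\Bigr)=t\,x_t+\Bigl(x_t-\frac{g_t}{\mu}\Bigr)=M(y_t+u_t).
\end{equation}
A gradient step therefore adds $u_t$ to $y_t$, and the projection can only shorten the result. Strong convexity says that, on average, $u_t$ does not point away from the origin. We obtain \eqref{eq:walk}, in which neither the step size nor any parameter of the loss appears. Like a simple random walk, $y_T$ has size $\mathcal O(\sqrt T)$, so $x_T$ has size $\mathcal O(M/\sqrt T)$.

\subsection{Convergence Speed of VRU}\label{sec:speed}

The following is Theorem~4.1 of \citet{vru}, with the constants and the hidden logarithm made explicit.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\varepsilon>0$, $\delta\in(0,1)$ and $e>0$,
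\[
T_e(\ell,\mathrm{VRU})\le\lceil3N\log\log N\rceil,\qquad
N=\max\Bigl\{16,\ 8\kl^3\bigl(1+500\,d\kdp^2\log(2/\delta)\bigr)\frac{e_0}{e}\rho^2\Bigr\}.
\]
In particular,
\[
T_e(\ell,\mathrm{VRU})=\tilde{\mathcal O}\left(\kl^3\Bigl(1+d\kdp^2\log\frac1\delta\Bigr)\frac{e_0}{e}\Bigl(\frac{r_f}{1-r_f}\Bigr)^2\right).
\]
\end{theorem}

The asymptotic form treats $\delta$ as bounded away from $1$, as the original proof does. For instance, $\log(2/\delta)\le4\log(1/\delta)$ when $\delta\le3/4$.

\paragraph{Proof sketch.} By \eqref{eq:walk}, each step increases $\E\norm{y_t}^2$ by at most $1$. Smoothness then bounds the excess risk by $\frac\beta2(M^2/T+d\sigma_T^2)$, and it remains to substitute \eqref{eq:sigma}.

\subsection{Unlearning Guarantee}\label{sec:cert}

The same walk shows that the noise is large enough.

\begin{theorem}\label{thm:cert}
Under Assumption~\ref{ass}, let $\varepsilon>0$, $\delta\in(0,1)$, $T\ge1$ and $\lambda=\log(2/\delta)/\varepsilon$. The output $\theta_T+\sigma Z$ satisfies $(\varepsilon,\delta)$-unlearning for any fixed $\sigma$ with
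\begin{equation}\label{eq:enough}
\sigma^2\ge2\lambda(\lambda+1)M^2/T.
\end{equation}
In particular, VRU satisfies $(\varepsilon,\delta)$-unlearning whenever $T\ge3$ and $\varepsilon\le311\log(2/\delta)$.
\end{theorem}

This range contains every $\varepsilon\le215$. The original proof leaves the range implicit, but the Gaussian mechanism theorem that it invokes \citep{dwork} is stated for $\varepsilon<1$. With the noise level \eqref{eq:sigma}, some upper bound on $\varepsilon$ is necessary (Appendix~\ref{app:scope}).

\paragraph{Proof sketch.} Given $\theta_T$, we compare two Gaussians centered at $\theta_T$ and $\theta_r^*$. They satisfy the inequalities of Definition~\ref{def} with additive term $\frac\delta2\exp(\norm{y_T}^2/(4T))$. By \eqref{eq:walk}, this term has expectation at most $\delta$.

\begin{corollary}\label{cor}
Run VRU with the noise level given by equality in \eqref{eq:enough}. The resulting algorithm satisfies $(\varepsilon,\delta)$-unlearning for every $\varepsilon>0$, and its convergence time is at most
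\[
\Bigl\lceil8\kl^3\bigl(1+2d\lambda(\lambda+1)\bigr)\frac{e_0}{e}\rho^2\Bigr\rceil.
\]
For $\varepsilon\le1$, this is the rate of Theorem~\ref{thm:main} with $\mathcal O$ in place of $\tilde{\mathcal O}$, and the noise variance is below $\sigma_T^2/120$ for every $T\ge3$.
\end{corollary}

\subsection{Discussion}\label{sec:disc}

The usual analysis of SGD squares the error first. This produces a recursion with a time-dependent contraction factor, which must then be unrolled or solved by induction. Rescaling before squaring gives the same inequality at every step, starting from $y_0=0$. There are no products of contraction factors and no initial steps to treat separately.

The shortest route we know from existing results replaces Proposition~1 of \citet{rakhlin} by the recursion theorem of \citet{harvey}. This avoids Freedman's inequality. One must still prove that theorem, fit the SGD error to its hypotheses and pass to a tail bound. One then needs the Gaussian mechanism theorem and a lemma for the runs on which the tail bound fails. In our proof, the probabilistic work consists of the one-step estimate \eqref{eq:exp} and the Gaussian integral in Lemma~\ref{lem:gauss}. No tail bound is needed between them, because the integral produces exactly the exponential that the estimate controls.

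\citet{vru} also compare VRU with retraining and with methods that ignore the forget set. Those comparisons divide the bound of Theorem~\ref{thm:main} by bounds from \citet{when}, which we do not reprove.

\section{Conclusion}

Both guarantees of VRU follow from the fact that its rescaled error is a walk with bounded steps and no outward drift. The form of the estimator enters only through its unbiasedness and the bound on its norm, so the proof applies to other estimators with these two properties. We have kept the cubic dependence on the condition number. Using the variance of $u_t$ in place of its largest possible norm, and recalibrating the noise, may reduce it.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

We first check the three properties of the walk. Throughout, $\E_t$ conditions on the samples drawn before step $t$, which determine $\theta_t$.

\begin{lemma}\label{lem:walk}
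For every $t\ge0$, the vectors in \eqref{eq:def} almost surely satisfy
\[
\text{(i) }\ \E_t\langle y_t,u_t\rangle\le0,\qquad
\text{(ii) }\ \norm{y_{t+1}}\le\norm{y_t+u_t},\qquad
\text{(iii) }\ \norm{u_t}\le1.
\]
\end{lemma}

\begin{proof}
Optimality of $\theta^*$ gives $\nabla\Lr(\theta^*)=-\rho\nabla\Lf(\theta^*)$. Hence $\E_tg_t=\nabla\Lr(\theta_t)$ and $\norm{\nabla\Lr(\theta^*)}\le\rho L=\mu R$. By strong convexity,
\[
\langle\nabla\Lr(\theta),\theta-\theta_r^*\rangle\ge\mu\norm{\theta-\theta_r^*}^2\qquad\text{for all }\theta.
\]
Taking $\theta=\theta_t$ gives (i). Taking $\theta=\theta^*$ gives $\norm{\theta^*-\theta_r^*}\le R$, that is, $\theta_r^*\in C$. Projection onto $C$ therefore does not increase the distance to $\theta_r^*$, and \eqref{eq:id} gives (ii). Finally, $\theta_t\in C$, so $\norm{x_t}\le2R$, and \eqref{eq:g} gives $\norm{g_t}\le\beta R+\rho L=\mu(1+\kl)R$. Thus $M\norm{u_t}\le(3+\kl)R\le M$, which is (iii).
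\end{proof}

We next bound two moments of the walk. Theorem~\ref{thm:main} uses only the first.

\begin{lemma}\label{lem:mom}
For every $T\ge1$, we have $\E\norm{y_T}^2\le T$ and $\E\exp\bigl(\norm{y_T}^2/(4T)\bigr)\le2$.
\end{lemma}

\begin{proof}
By (ii) and (iii),
\begin{equation}\label{eq:square}
\norm{y_{t+1}}^2\le\norm{y_t}^2+2\langle y_t,u_t\rangle+1.
\end{equation}
Take expectations, use (i), and sum from $y_0=0$. This proves the first bound.

If $|X|\le a$ and $\E X\le0$, then $\E\exp(X)\le\cosh a\le\exp(a^2/2)$. Indeed, for $a>0$, convexity gives $\exp(x)\le\cosh a+x\sinh(a)/a$ on $[-a,a]$. Apply this under $\E_t$ to $X=\langle y_t,u_t\rangle/n$ and $a=\norm{y_t}/n$, where $n=T+t+1$. With \eqref{eq:square} and $\frac1n+\frac1{n^2}\le\frac1{n-1}$, we get
\begin{equation}\label{eq:exp}
\E_t\exp\Bigl(\frac{\norm{y_{t+1}}^2}{2n}\Bigr)
\le\exp\Bigl(\frac{\norm{y_t}^2}{2n}+\frac{\norm{y_t}^2}{2n^2}+\frac1{2n}\Bigr)
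\le\exp\Bigl(\frac{\norm{y_t}^2}{2(n-1)}+\frac1{2T}\Bigr).
\end{equation}
So $\E\exp\bigl(\norm{y_t}^2/(2(T+t))\bigr)$ starts at $1$ and grows by a factor of at most $\exp(1/(2T))$ per step. At $t=T$ it is at most $\exp(1/2)<2$.
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The risk $\Lr$ is $\beta$-smooth with $\nabla\Lr(\theta_r^*)=0$, and $Z$ is centered and independent of $x_T=My_T/T$. For any $\sigma$, Lemma~\ref{lem:mom} therefore gives
\begin{equation}\label{eq:risk}
\E[\Lr(\theta_T+\sigma Z)-\Lr(\theta_r^*)]\le\frac\beta2\,\E\norm{x_T+\sigma Z}^2\le\frac\beta2\Bigl(\frac{M^2}{T}+d\sigma^2\Bigr).
\end{equation}
It remains to substitute. For $T\ge3$, since $\kl\ge1$ and $\log(2/\delta)>0.69$,
\[
\frac{\beta M^2}{2}\le8\kl^3\rho^2e_0,\qquad
\sigma_T^2=\frac{h(T,\delta)\kdp^2M^2}{2T},\qquad
h(T,\delta)\le1000\log(2/\delta)\,(1+\log\log T).
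\]
The excess risk of VRU is thus at most $e\cdot N(1+\log\log T)/T$. Take $T=\lceil3N\log\log N\rceil$. As $N\ge16$, we have $\log\log N\ge1$ and $3\le T\le N^2$. Hence
\[
1+\log\log T\le1+\log2+\log\log N\le3\log\log N\le T/N,
\]
and the excess risk is at most $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Take $\mathcal A(\Dr)=\theta_r^*+\sigma Z$. Its law $Q=\mathcal N(\theta_r^*,\sigma^2I_d)$ does not depend on $\Df$. Given $\theta_T$, the output has law $P=\mathcal N(\theta_T,\sigma^2I_d)$. By Lemma~\ref{lem:gauss} below, the choice of $\lambda$ and \eqref{eq:enough}, both $P(S)-\exp(\varepsilon)Q(S)$ and $Q(S)-\exp(\varepsilon)P(S)$ are at most
\[
\exp\Bigl(-\lambda\varepsilon+\frac{\lambda(\lambda+1)\norm{x_T}^2}{2\sigma^2}\Bigr)\le\frac\delta2\exp\Bigl(\frac{\norm{y_T}^2}{4T}\Bigr).
\]
Averaging over $\theta_T$ and applying Lemma~\ref{lem:mom} gives both inequalities of Definition~\ref{def}.

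For the noise level of VRU, $h(T,\delta)\ge624\log(2/\delta)$ and $\kdp^2\ge2\log(2/\delta)/\varepsilon^2$, so
\begin{equation}\label{eq:slack}
\sigma_T^2\ge624\lambda^2M^2/T.
\end{equation}
This implies \eqref{eq:enough} as soon as $\lambda\ge1/311$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The guarantee is Theorem~\ref{thm:cert}, and the time bound follows from \eqref{eq:risk}. If $\varepsilon\le1$, then $\lambda>2/3$, so $2\lambda(\lambda+1)\le5\lambda^2\le\frac52\kdp^2\log(2/\delta)$. This gives the rate, and comparison with \eqref{eq:slack} gives the factor $624/5>120$.
\end{proof}

\paragraph{Technical lemma.} The following standard inequality completes the argument.

\begin{lemma}\label{lem:gauss}
Let $P=\mathcal N(a,\sigma^2I_d)$ and $Q=\mathcal N(b,\sigma^2I_d)$. For all $\varepsilon,\lambda>0$ and all measurable $S$,
\[
P(S)\le\exp(\varepsilon)Q(S)+\exp\Bigl(-\lambda\varepsilon+\frac{\lambda(\lambda+1)\norm{a-b}^2}{2\sigma^2}\Bigr).
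\]
\end{lemma}

\begin{proof}
The densities satisfy $p\le\exp(\varepsilon)q+\exp(-\lambda\varepsilon)\,p\,(p/q)^\lambda$, because the second term exceeds $p$ wherever $p>\exp(\varepsilon)q$. Integrate over $S$. Completing the square shows that $p\,(p/q)^\lambda$ equals $\exp\bigl(\lambda(\lambda+1)\norm{a-b}^2/(2\sigma^2)\bigr)$ times the density of $\mathcal N(a+\lambda(a-b),\sigma^2I_d)$, whose integral over $S$ is at most $1$.
\end{proof}

\section{Scope of the Statements}\label{app:scope}

The proofs above do not depend on this appendix.

\paragraph{Bounded domains.} A strongly convex function can be Lipschitz only on a bounded set, which is why Assumption~\ref{ass} imposes the gradient bound at $\theta^*$ alone. Suppose instead that the losses are defined only on a closed convex set $K$. Suppose also that the gradient of each minimized risk vanishes at its minimizer, as the original proof requires. To keep the risk finite, one projects the iterates onto $C\cap K$ and the noisy output onto $K$. Our proofs then apply unchanged. Neither projection increases the distance to $\theta_r^*$, and the inequalities of Definition~\ref{def} are preserved when both outputs are projected, as one sees by replacing $S$ with its preimage.

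\paragraph{Very large $\varepsilon$.} The noise level \eqref{eq:sigma} cannot give unlearning for all $\varepsilon$. Take $d=1$, $\ell(\theta,\xi)=\frac34(\theta-\xi)^2$, $\mu=L=1$, $\beta=\frac32$ and $r_f=\frac12$. Let $\Dr$ be the point mass at $0$, and let $\Df$ be the point mass at $1$ or at $-1$. Then $\theta^*=\pm\frac12$, $g_t=\frac32\theta_t$, the projection is inactive, and
\[
\theta_T=\pm\frac12\prod_{k=1}^T\Bigl(1-\frac3{2k}\Bigr)\ne0.
\]
Fix $T\ge3$ and $\delta<\frac12$, so that $\sigma_T$ is proportional to $1/\varepsilon$. Each of the half-lines $(-\infty,0]$ and $[0,\infty)$ has probability at most $\exp(-c\varepsilon^2)$ under one of the two outputs, with $c>0$ independent of $\varepsilon$. A common reference $\mathcal A(\Dr)$ would force $1\le2\exp(\varepsilon-c\varepsilon^2)+2\delta$, which fails for large $\varepsilon$. The noise level of Corollary~\ref{cor} has no such restriction.

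\end{document}
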